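# The computational cost of large width nearest prototype classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Euclidean classifier with $n$ prototypes and width $\gamma$ can be learned from a number of examples polynomial in $n$ and $1/\gamma$. We study the computational cost of doing so. For small $\gamma$, and $n$ at least a fixed power of $1/\gamma$, we prove that statistical-query learning costs $n^{\Omega(\gamma^{-1/2}/\log(1/\gamma))}$. This holds for arbitrary hypotheses, even when one class has a single prototype. If the width may fail with probability $1/n$, the lower bound on the exponent rises to $\gamma^{-2/3}$, up to logarithms. If learning with errors is exponentially hard, both bounds extend to all algorithms. The exponent then loses a factor polylogarithmic in $\gamma^{-1}\log n$, and $1/\gamma$ and $\log n$ must exceed such a factor.

Conversely, data separated with width $\gamma$ in a distance space of negative type can be learned to constant error in time $n^{O(1/\gamma)}$. Time $n^{O(\gamma^{-1/2})}$ suffices if one class has boundedly many prototypes, or if the distance to the nearest prototype varies by $O(\gamma)$. In these two cases the statistical-query exponent is determined up to a factor $\log(1/\gamma)$.

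## 1. Introduction

Learning Vector Quantization (LVQ) [19] represents each class by some prototypes and gives a point the label of the nearest one. The standard explanation of its success is statistical. Crammer, Gilad-Bachrach, Navot and Tishby [8] bound the error of a Euclidean classifier in terms of the number $n$ of prototypes and the margin $\gamma$, independently of the dimension. Anthony and Ratsaby [3] use the notion of width to obtain error bounds on every finite distance space, and [5] studies which spaces admit margin-based guarantees.

These bounds hold however the prototypes are found. They do not say whether an efficient algorithm can achieve the accuracy that they promise.

Some dependence of the running time on $\gamma$ is unavoidable, because intersections of half-spaces are hard to learn [9, 17, 18, 26]. In those results, however, the margin shrinks polynomially as the instance grows. They leave open a running time of the form $F(\gamma)\,n^{O(1)}$. In that case every fixed width would make LVQ tractable, with one polynomial for all widths.

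In this paper we rule out such a running time for statistical-query algorithms, a model that includes gradient methods working from approximate averages. The degree of the polynomial in $n$ must grow at least like $\gamma^{-1/2}$, up to a logarithm. Under an exponential lattice assumption we prove a corresponding bound for all algorithms, which excludes time $2^{\mathrm{poly}(1/\gamma)}n^{O(1)}$. The learner may output any hypothesis, so the obstacle is different from the hardness of selecting a small set of prototypes [12].

The bounds of [3, 8] allow a few examples to have small width. If a fraction $1/n$ of such examples is allowed, our lower bound on the degree rises to about $\gamma^{-2/3}$.

The construction splits an example into $r$ blocks of $w$ bits. Each block has a hidden partial sum, and a prototype is a guess for all $r$ sums. There are only $(w+1)^r$ guesses, while the secret has $wr$ bits. We arrange that the sums of oppositely labeled examples are far apart. The width is then about $w^{-2}$, whatever the value of $r$.

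We also prove upper bounds for distance spaces of negative type, which need not satisfy the triangle inequality. They match the exponent $\gamma^{-1/2}$ in two natural cases. For unrestricted classifiers we do not determine the exponent: it lies between $\gamma^{-1/2}$, up to a logarithm, and $\gamma^{-1}$.

## 2. Setup

### 2.1. Nearest-prototype classifiers

Let $\mathcal X$ be a set with a distance function $d:\mathcal X\times\mathcal X\to[0,1]$, and let $\mathcal Y=\{-1,1\}$. A classifier consists of prototypes $R=(p_1,\dots,p_n)$ in $\mathcal X$ and labels $\sigma\in\mathcal Y^n$. Following [3], its signed width is

$$f_{R,\sigma}(x)=\min_{i:\sigma_i=-1}d(x,p_i)-\min_{i:\sigma_i=1}d(x,p_i),$$

and it classifies $x$ by the sign of this number.

For the lower bounds, $\mathcal X$ is the unit ball of $\mathbb R^D$ with $d(x,x')=\|x-x'\|/2$. Only finitely many of its points are used.

For the upper bounds, $d$ is of *negative type*. This means that $d(x,x')=\|\xi(x)-\xi(x')\|^2$ for some map $\xi$ into a Hilbert space. Examples are Hamming distance, squared Euclidean distance and Euclidean distance itself [24].

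### 2.2. Width and error

Let $P$ be a distribution on $\mathcal X\times\mathcal Y$. The error of a hypothesis $h:\mathcal X\to\mathcal Y$ is $P(h(X)\ne Y)$. The $\gamma$-margin error of $(R,\sigma)$ is $P(Yf_{R,\sigma}(X)\le\gamma)$.

We call $P$ *$(n,\gamma)$-separable* if some classifier with at most $n$ prototypes has $\gamma$-margin error zero. We call it *nearly $(n,\gamma)$-separable* if some such classifier has $\gamma$-margin error at most $1/n$.

The *spread* of a classifier is the length of the shortest interval that contains $\min_i d(X,p_i)$ almost surely.

### 2.3. Modeling the cost of learning

A *learner* receives independent examples from $P$ and, with probability at least $2/3$, outputs a hypothesis of error at most $1/3$. Its running time includes the time needed to evaluate the hypothesis.

A *statistical-query algorithm* [14] instead submits functions $\varphi:\mathcal X\times\mathcal Y\to[-1,1]$. For each it receives $\mathbb E_P\varphi$ up to an additive tolerance. We call a family of distributions *$Q$-hard* if the following holds for every algorithm that makes at most $Q$ queries of tolerance at least $1/Q$. For some member of the family and some valid rule for answering, the output has error at least $1/2-1/Q$ with probability at least $1-1/Q$.

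For arbitrary algorithms we use *learning with errors* (LWE) [22]. In dimension $\lambda$, let $q$ be the least prime that is at least $\lambda^3$, and put

$$L=\lceil\log_2q\rceil,\qquad M=4\lambda L.$$

Choose $A\in\mathbb F_q^{M\times\lambda}$ and $t\in\mathbb F_q^\lambda$ uniformly. Let $e$ have independent discrete Gaussian entries of standard deviation $\sqrt\lambda$, truncated to $[-\lambda,\lambda]$. A *distinguisher* tells $(A,At+e)$ from a uniform pair $(A,v)$ with advantage at least $1/2$.

Regev [22] relates this problem, by a quantum reduction, to approximating worst-case lattice problems within polynomial factors. We say that LWE is *exponentially hard* if distinguishers, including non-uniform ones, need time $2^{\Omega(\lambda)}$.

## 3. Towards a lower bound

### 3.1. Block problems

Write $x\in\{0,1\}^{r\times w}$ as $r$ blocks $x_1,\dots,x_r$ of length $w$. A secret $s\in\{0,1\}^{r\times w}$ defines the vector of *block sums*

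$$b(x)=\big(\langle s_1,x_1\rangle,\dots,\langle s_r,x_r\rangle\big)\in\{0,\dots,w\}^r .$$

Let $0<\delta\le1$. An *$(r,w,\delta)$-block problem* is a secret together with a distribution on $\{0,1\}^{r\times w}\times\mathcal Y$ in which both labels occur and

$$\|b(x)-b(x')\|^2\ge\delta r\tag{1}$$

whenever $(x,1)$ and $(x',-1)$ are in the support.

We describe prototypes through linear scores. Given $\phi,\psi$ of norm at most one, form the unit vectors

$$\bar\phi=\big(\phi,\sqrt{1-\|\phi\|^2},0\big),\qquad \bar\psi=\big(\psi,0,\sqrt{1-\|\psi\|^2}\big).$$

Examples will have the first form and prototypes the second. We call $\langle\phi,\psi\rangle$ the *score*. We have

$$d(\bar\phi,\bar\psi)^2=\frac{1-\langle\phi,\psi\rangle}{2}.\tag{2}$$

So a higher score means a nearer prototype. If two scores differ by $g$, the distances differ by at least $g/4$, because their sum is at most $2$. If both scores are non-positive, the distances differ by at most $g/2$.

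### 3.2. Representing a block problem by prototypes

**Proposition 1.** *There is an explicit map from $\{0,1\}^{r\times w}$ to the unit sphere in dimension $r(w+1)^2+3$ with the following property. The image of every $(r,w,\delta)$-block problem has a classifier with at most $(w+1)^r$ prototypes, exactly one of them negative, such that almost surely*

$$Yf_{R,\sigma}(X)\ge\frac{\delta}{64w^2}.$$

*Its spread is at most $\delta/(32w^2)$.*

*Proof.* For an example $x$ and a vector $c\in\{0,\dots,w\}^r$, put

$$u_j=\frac1{\sqrt2}\Big(\frac{x_j}{\sqrt w},\,1\Big),\qquad v_j=\frac1{\sqrt2}\Big(\frac{s_j}{\sqrt w},\,-\frac{c_j}{w}\Big).$$

Both vectors have norm at most one, and $\langle u_j,v_j\rangle=(b_j(x)-c_j)/(2w)$. Let $g=\delta/(16w^2)$ and define

$$\phi(x)=\tfrac12\big(r^{-1/2}(u_j\otimes u_j)_{j\le r},\,1\big),\qquad
\psi_c=\big(-r^{-1/2}(v_j\otimes v_j)_{j\le r},\,0\big),\qquad
\psi_-=(0,-2g).$$

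These have norm at most one, and $\phi$ does not depend on the secret. The scores are

$$\langle\phi(x),\psi_c\rangle=-\frac{\|b(x)-c\|^2}{8rw^2},\qquad \langle\phi(x),\psi_-\rangle=-g.$$

Take $\bar\psi_-$ as the negative prototype. Take $\bar\psi_c$ as a positive prototype whenever $c$ is the vector of block sums of a positive example. At least one vector belongs to a negative example, so there are at most $(w+1)^r$ prototypes in all.

At a positive example, the best positive score is $0$. At a negative example, (1) shows that every positive score is at most $-2g$. In both cases the correct label leads by at least $g$, and the winning score is either $0$ or $-g$. Both claims now follow from (2). ∎

### 3.3. Gaining width on typical examples

Block sums range over an interval of length $w$, but typically fluctuate only by about $\sqrt w$. If we give up the atypical examples and use many prototypes of both labels, we gain width.

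**Proposition 2.** *There is an explicit map from $\{0,1\}^{r\times w}$ to the unit sphere in dimension $rw+3$ with the following property. For every $(r,w,\delta)$-block problem, every $\mu\in[0,w]^r$ and every $\tau>0$, the image has a classifier with at most $(w+1)^r$ prototypes such that*

$$Yf_{R,\sigma}(X)\ge\frac{\delta}{32\tau w}$$

*at all examples with $\|b(x)-\mu\|\le\tau\sqrt r$.*

*Proof.* Call these examples typical. We may assume that $\tau\le w$, since every example is already typical when $\tau=w$. For each vector $c$ of block sums of a typical example, let $z=c-\mu$ and define

$$\phi(x)=\frac12\Big(\frac{x}{\sqrt{rw}},\,1\Big),\qquad
\psi_c=\frac1{4\tau}\Big(\frac{2(z_js_j)_{j\le r}}{\sqrt{rw}},\ -\frac{2\langle z,\mu\rangle+\|z\|^2}{rw}\Big).$$

The two components in the last bracket have norms at most $2\tau$ and $3\tau$. Hence $\|\psi_c\|\le\sqrt{13}/4<1$. Give $\bar\psi_c$ the label of the examples whose block sums are $c$. This label is well defined by (1). The score is

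$$\langle\phi(x),\psi_c\rangle=\frac{2\langle z,b(x)-\mu\rangle-\|z\|^2}{8\tau rw}
=\frac{\|b(x)-\mu\|^2-\|b(x)-c\|^2}{8\tau rw}.$$

At a typical example, the prototype with $c=b(x)$ leads every prototype of the other label by at least $\delta/(8\tau w)$. Now apply (2). ∎

We record a tail bound for later use. Let $Z$ be a sum of at most $w$ independent $\{0,1\}$-valued variables, minus its mean. Hoeffding's lemma gives $\mathbb Ee^{uZ}\le e^{u^2w/8}$. For an independent standard Gaussian $G$, it follows that

$$\mathbb Ee^{Z^2/w}=\mathbb Ee^{\sqrt{2/w}\,ZG}\le\mathbb Ee^{G^2/4}=\sqrt2.$$

By Markov's inequality, independent variables $Z_1,\dots,Z_k$ of this kind satisfy

$$\Pr\Big(\sum_{j=1}^kZ_j^2>k\tau^2\Big)\le\big(\sqrt2\,e^{-\tau^2/w}\big)^k.\tag{3}$$

## 4. Bounding the cost of learning

The maps of Section 3 do not depend on the secret. A learning algorithm for the images therefore gives one for the block problems, and it remains to find hard block problems.

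### 4.1. Statistical queries

We enforce (1) by a single congruence. Throughout this subsection, $\delta=1/1000$ and $\ell$ is a prime with $2^{r/20}\le\ell\le2^{r/20+1}$.

**Proposition 3.** *For all $r$ at least an absolute constant $r_0$, there is $\theta\in\mathbb Z_\ell^r$ such that:*

1. *every nonzero $z\in\mathbb Z^r$ with $\|z\|^2<\delta r$ has $\langle\theta,z\rangle\not\equiv0,\pm1\pmod\ell$;*
2. *for every nonzero $a\in\mathbb Z_\ell$, at least $r/4$ of the residues $a\theta_j$ lie in $[\ell/4,3\ell/4]$.*

*Proof.* Choose $\theta$ uniformly. The number of vectors $z$ in the first condition is at most

$$e^{6\delta r}\Big(\sum_{i\in\mathbb Z}e^{-6i^2}\Big)^r\le e^{0.011r}.$$

For large $r$ each of them is nonzero modulo $\ell$, so $\langle\theta,z\rangle$ is uniform. The first condition therefore fails with probability at most $3e^{0.011r}2^{-r/20}$.

For a fixed $a\ne0$, the residues $a\theta_j$ are independent and uniform. For large $r$, each lies in $[\ell/4,3\ell/4]$ with probability at least $0.49$. By Hoeffding's inequality, the second condition fails with probability at most $\ell e^{-2(0.24)^2r}$.

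Both failure probabilities tend to zero. ∎

Fix such a $\theta$. Put $\iota(1)=0$ and $\iota(-1)=1$. Let $P_s$ be the uniform distribution on the pairs $(x,y)$ with

$$\langle\theta,b(x)\rangle\equiv\iota(y)\pmod\ell.\tag{4}$$

By the first part of Proposition 3, any two distinct vectors of block sums in the support are at squared distance at least $\delta r$. In particular, (1) holds.

**Proposition 4.** *Let $r\ge r_0$, $w\ge400$ and $Q=2^{wr/200}$. Some family of the distributions $P_s$ is $Q$-hard. In each of its members, both labels have probability within $1/(2Q)$ of $1/2$, and $x$ has density at most $2^r$ with respect to the uniform distribution.*

*Proof.* Let $\omega=e^{2\pi\mathrm i/\ell}$, and define

$$\chi_{s,a}(x)=\omega^{a\langle\theta,b(x)\rangle}.$$

Inner products of functions are taken under uniform $x$. Fix $a\ne0$. The bits of $x$ are independent, so

$$|\langle\chi_{s,a},\chi_{s',a}\rangle|=\prod_{(j,i):\,s_{ji}\ne s'_{ji}}|\cos(\pi a\theta_j/\ell)|.$$

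Average over uniform $s'$ and use the second part of Proposition 3. For every $s$,

$$\mathbb E_{s'}|\langle\chi_{s,a},\chi_{s',a}\rangle|
=\prod_{j=1}^r\Big(\frac{1+|\cos(\pi a\theta_j/\ell)|}{2}\Big)^w
\le\Big(\frac{1+2^{-1/2}}2\Big)^{wr/4}\le2^{-wr/18}.$$

The operator norm of a Gram matrix is at most its largest absolute row sum. Hence every complex function $\varphi$ with $|\varphi|\le1$ satisfies

$$\mathbb E_s\big|\mathbb E_x[\varphi\,\chi_{s,a}]\big|^2\le2^{-wr/18}.\tag{5}$$

Let $U$ be the uniform distribution on all pairs $(x,y)$. The function

$$g_s(x,y)=\sum_{a\in\mathbb Z_\ell}\omega^{-a\iota(y)}\chi_{s,a}(x)$$

is $\ell$ times the indicator of (4). For a query $\varphi$, put

$$\Delta_s(\varphi)=\mathbb E_U[g_s\varphi]-\mathbb E_U\varphi.$$

This is a sum of $\ell-1$ terms, one for each $a\neq0$. After averaging over $y$, each term is covered by (5). Minkowski's inequality gives

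$$\mathbb E_s\Delta_s(\varphi)^2\le\ell^2\,2^{-wr/18}\le2^{-wr/20}=Q^{-10}.$$

Consequently

$$\Pr_s\big(|\Delta_s(\varphi)|>Q^{-2}\big)\le Q^{-6}.\tag{6}$$

Let the family consist of the secrets for which $|\Delta_s(\varphi)|\le Q^{-2}$ holds for both $\varphi=1$ and $\varphi=y$. For such a secret, $P_s$ has density $g_s/(1+\Delta_s(1))\le2\ell\le2^r$ with respect to $U$. Moreover, whenever $|\Delta_s(\varphi)|\le Q^{-2}$,

$$|\mathbb E_{P_s}\varphi-\mathbb E_U\varphi|
=\frac{|\Delta_s(\varphi)-\Delta_s(1)\,\mathbb E_U\varphi|}{1+\Delta_s(1)}
\le\frac{2Q^{-2}}{1-Q^{-2}}\le\frac1Q.\tag{7}$$

Taking $\varphi=y$ proves the claim about the labels.

Now answer each query by $\mathbb E_U\varphi$ whenever this is a valid answer. Fix the random choices of the algorithm and consider the run in which every answer is $\mathbb E_U\varphi$. Its queries and its output $h$ do not depend on $s$.

Apply (6) to these queries and to the functions $1$, $y$ and $yh(x)$. With probability at least $1-(Q+3)Q^{-6}\ge1-1/Q$, the secret belongs to the family and (7) holds for all of them. In that case the run is the actual one. Since $\mathbb E_U[yh(x)]=0$, its output has error at least $1/2-1/(2Q)$.

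Averaging over the random choices gives a secret in the family for which this happens with probability at least $1-1/Q$. ∎

### 4.2. Arbitrary algorithms

A reduction does not know the secret, so it cannot impose (4). We obtain (1) instead from products of polynomials.

**Proposition 5.** *Let $\lambda=wk-1$ be sufficiently large, and put $r=4kL^2$ and $\delta=1/(2L^2)$. A pair $(A,v)$ determines a distribution on $\{0,1\}^{r\times w}\times\mathcal Y$ that can be sampled in time polynomial in $\lambda$. With probability at least $1-q^{-\lambda/2}$ over the pair, the following hold.*

1. *If $(A,v)$ is uniform, every hypothesis has error at least $1/2-q^{-\lambda/2}$.*
2. *If $v=At+e$, the distribution is an $(r,w,\delta)$-block problem. Moreover, there is $\mu\in[0,w]^r$ such that, for every $\tau>0$,*

$$\Pr\big(\|b(x)-\mu\|>(\tau+1)\sqrt r\big)\le4L^2\big(\sqrt2\,e^{-\tau^2/w}\big)^k+q^{-\lambda/2}.\tag{8}$$

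*Proof.* Choose $y\in\mathcal Y$ and $\zeta\in\{0,1\}^M$ uniformly, and form Regev's encryption of the label,

$$a=\big(\zeta^{\mathsf T}A,\ \zeta^{\mathsf T}v+\iota(y)\lfloor q/2\rfloor\big)\in\mathbb F_q^{wk}.$$

Arrange $a$ in $w$ rows of length $k$, with its last coordinate in row $w$. Let $G_i$ be the polynomial of degree less than $k$ whose values at $1,\dots,k$ form row $i$.

Index the blocks by triples $(z,\alpha,\beta)$ with $1\le z\le4k$ and $0\le\alpha,\beta<L$. Entry $i$ of block $(z,\alpha,\beta)$ of $x$ is bit $\alpha$ of $G_i(z)\in\{0,\dots,q-1\}$. The example is $(x,y)$.

We use the leftover hash lemma [13]. For uniform $B\in\mathbb F_q^{M\times j}$, it bounds the expected total variation distance between $\zeta^{\mathsf T}B$ and the uniform distribution by $(q^j2^{-M})^{1/2}$. For $j\le\lambda+1$ this is at most $q^{-\lambda}$. So the distance is at most $q^{-\lambda/2}$, except with probability $q^{-\lambda/2}$ over $B$.

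Taking $B=(A,v)$ proves the first part, since $a$ is then that close to uniform for each label.

Suppose now that $v=At+e$, and put $t'=(-t,1)$. Then

$$\langle t',a\rangle=\zeta^{\mathsf T}e+\iota(y)\lfloor q/2\rfloor,\qquad|\zeta^{\mathsf T}e|\le M\lambda<q/8.$$

Oppositely labeled examples therefore have different values of $\langle t',a\rangle$ in $\mathbb F_q$.

Interpolate the rows of $t'$ by polynomials $H_i$ in the same way. Let entry $i$ of block $(z,\alpha,\beta)$ of the secret be bit $\beta$ of $H_i(z)$. The polynomial $\Pi_a=\sum_iG_iH_i$ has degree at most $2k-2$, and in $\mathbb F_q$ we have

$$\sum_{z=1}^k\Pi_a(z)=\langle t',a\rangle,\qquad
\Pi_a(z)=\sum_{\alpha,\beta}2^{\alpha+\beta}\,b_{(z,\alpha,\beta)}(x).$$

By the first identity, oppositely labeled examples have different polynomials. These differ at no fewer than $2k$ of the $4k$ points $z$. By the second identity, at each such point some block sum differs. Thus (1) holds with $\delta r=2k$.

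For (8), let $b'$ be the vector of block sums restricted to the entries $i<w$. Then $\|b-b'\|\le\sqrt r$. By the leftover hash lemma with $B=A$, we may treat the first $w-1$ rows of $a$ as uniform, at a cost of $q^{-\lambda/2}$ in probability. Let $\mu$ be the mean of $b'$ under this uniform distribution.

The polynomials $G_1,\dots,G_{w-1}$ are now independent, and the values of each at any $k$ points are independent. Fix $(\alpha,\beta)$ and one quarter of the range of $z$. The corresponding $k$ coordinates of $b'-\mu$ satisfy (3). A union bound over the $4L^2$ such groups gives (8). ∎

### 4.3. Bounding from above

Suppose that $d$ is of negative type. By the *weight* of a polynomial we mean the sum of the absolute values of its coefficients.

**Proposition 6.** *Let $F$ be a polynomial of degree at most $K$ and weight at most $W$ in the functions $d(\cdot,p_1),\dots,d(\cdot,p_n)$. If $YF(X)\ge1$ almost surely, then a kernel perceptron that knows only $K$ and the distances between examples makes at most $25^KW^2$ mistakes.*

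*Proof.* Let $o$ be the first example, and translate so that $\xi(o)=0$. The vector

$$\Phi(x)=3^{-1/2}\big(1,\|\xi(x)\|^2,\xi(x)\big)$$

has norm at most one. The inner product $\langle\Phi(x),\Phi(x')\rangle$ is determined by $d(x,o)$, $d(x',o)$ and $d(x,x')$. Also

$$1=\big\langle\Phi(x),\sqrt3\,(1,0,0)\big\rangle,\qquad
d(x,p)=\big\langle\Phi(x),\sqrt3\,(\|\xi(p)\|^2,1,-2\xi(p))\big\rangle,$$

and both coefficient vectors have norm less than $5$.

Pad each monomial of $F$ with constant factors until it has $K$ factors. This writes $F(x)$ as the inner product of $\Phi(x)^{\otimes K}$ with a vector of norm at most $5^KW$. For examples in the unit ball separated with value at least one, the perceptron's number of mistakes is at most the squared norm of the separating vector [20]. ∎

**Proposition 7.** *Suppose that a classifier with $n\ge2$ prototypes, $n_-$ of them negative, has $\gamma$-margin error zero and spread at most $\rho\le1$. Then there is a polynomial $F$ as in Proposition 6 with $W=2^{O(K)}$ and*

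$$K=O\Big(\min\Big\{\frac{\sqrt{\rho+\gamma}}{\gamma},\ \frac{n_-}{\sqrt\gamma}\Big\}\log n\Big).$$

*Proof.* The Chebyshev polynomial $T_K$ has weight at most $3^K$. It is bounded by one on $[-1,1]$, and $T_K(\cosh u)=\cosh Ku$.

For the first bound, let $\bar d\le1$ be such that the nearest distance lies in $[\bar d-\rho,\bar d]$ almost surely. Put

$$t_i=1+\gamma+\bar d-d(x,p_i),\qquad F=\sum_i\sigma_iT_K(t_i),\qquad
K=\Big\lceil\frac{2\sqrt{\rho+\gamma}}{\gamma}\ln(4n)\Big\rceil.$$

The weight of $F$ is at most $n12^K=2^{O(K)}$. All $t_i$ are non-negative. The largest, $t^*$, lies in $[1+\gamma,1+\gamma+\rho]$, and prototypes of the wrong label have $t_i\le t^*-\gamma$. Therefore

$$yF(x)\ge T_K(t^*)-(n-1)\,T_K(t^*-\gamma).\tag{9}$$

Write $t^*=\cosh u$ and $t^*-\gamma=\cosh u'$, with $u>u'\ge0$. Then

$$\gamma\le(u-u')\sinh u\le2(u-u')\sqrt{\rho+\gamma}.$$

It follows that

$$\cosh Ku\ge\cosh Ku'\cdot\cosh K(u-u')\ge2n\cosh Ku'.$$

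So the right side of (9) is at least one.

For the second bound, let $J=\lceil\gamma^{-1/2}\log_2(4n)\rceil$, so that

$$T_J(1+\gamma/2)\ge\tfrac12(1+\sqrt\gamma)^J\ge2n.$$

For each negative prototype $p_j$, define

$$S_j(x)=n+\sum_{i:\sigma_i=1}T_J\Big(1+\frac{d(x,p_j)-d(x,p_i)}2\Big)^2.$$

At a positive example, every $S_j$ is at least $4n^2$. At a negative example, the $S_j$ of the nearest prototype is at most $2n$. Put

$$F=4\Big(1-\sum_j\frac{3n}{S_j}\Big)\prod_jS_j.$$

This is a polynomial of degree at most $2n_-J$ and weight $2^{O(n_-J)}$. The bracket is at least $1/4$ at positive examples and at most $-1/2$ at negative ones. Since the product is at least one, $yF(x)\ge1$. ∎

## 5. Main results

We now choose the parameters. The first result needs no computational assumption.

**Theorem 1.** *There are constants $c,C,\gamma_0>0$ such that the following hold for $\gamma\le\gamma_0$ and $n\ge\gamma^{-C}$, in a Euclidean ball of dimension $O(\gamma^{-1}\log n)$.*

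*(a) There is a $Q$-hard family of $(n,\gamma)$-separable distributions with*

$$Q\ge n^{\,c\gamma^{-1/2}/\log(1/\gamma)}.$$

*The separating classifiers have one negative prototype and spread at most $3\gamma$.*

*(b) There is a $Q$-hard family of nearly $(n,\gamma)$-separable distributions with*

$$Q\ge n^{\,c\gamma^{-2/3}/\log^{4/3}(1/\gamma)}.$$

*Proof.* We use Proposition 4, with $\delta=1/1000$ and $r=\lfloor\log n/\log(w+1)\rfloor$. In both parts, $400\le w<1/\gamma-1$ when $\gamma_0$ is small. Taking $C=r_0$ then ensures that $r\ge r_0$. We have

$$(w+1)^r\le n\le(w+1)^{2r},\qquad Q=2^{wr/200}=n^{\Omega(w/\log w)}.$$

For (a), let $w$ be the largest integer with $\delta/(64w^2)>\gamma$, and apply Proposition 1. Then $w=\Theta(\gamma^{-1/2})$, and the spread is at most $2\gamma(1+1/w)^2\le3\gamma$.

For (b), put $\tau=\sqrt{3w\ln(w+1)}$, and let $w$ be the largest integer with $\delta/(32\tau w)>\gamma$. Then $w=\Theta(\gamma^{-2/3}\log^{-1/3}(1/\gamma))$. Let $\mu$ be the mean of $b(x)$ under uniform $x$. By (3) and the density bound in Proposition 4,

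$$P_s\big(\|b(x)-\mu\|>\tau\sqrt r\big)\le\big(2\sqrt2\,(w+1)^{-3}\big)^r\le(w+1)^{-2r}\le1/n.$$

Proposition 2 completes the proof. ∎

The bound of [3] compares the error of a classifier with its margin error. Attaining such a guarantee to high accuracy is costly even with two prototypes.

**Corollary 1.** *Let $\gamma$ be sufficiently small and let $\epsilon\le\gamma^C/8$. Suppose that a statistical-query algorithm on Euclidean balls achieves, with probability at least $2/3$ under every distribution, an error at most $\epsilon$ above the least $\gamma$-margin error of a two-prototype classifier. Then, in some dimension $O(\gamma^{-1}\log(1/\epsilon))$, its number of queries or its inverse tolerance is at least*

$$(1/\epsilon)^{\Omega(\gamma^{-1/2}/\log(1/\gamma))}.$$

*Proof.* Apply Theorem 1(a) with $n=\lfloor1/(4\epsilon)\rfloor$. Some positive prototype is nearest for at least a fraction $1/n$ of the positive examples. Together with the negative prototype, it has margin error at most

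$$\Big(\frac12+\frac1{2Q}\Big)\Big(1-\frac1n\Big).$$

For small $\gamma$ we have $Q>6n$. Adding $\epsilon$ then leaves this quantity below $1/2-1/Q$. ∎

The next result covers all algorithms. Write $\Lambda=\log_2(\gamma^{-1}\log_2n)$.

**Theorem 2.** *Assume that LWE is exponentially hard. Let $\gamma$ be sufficiently small, and suppose that $\min\{\gamma^{-1/2},\log_2n\}\ge\Lambda^8$. The following hold in a Euclidean ball of dimension polynomial in $\gamma^{-1}\log n$.*

*(a) Every learner for $(n,\gamma)$-separable distributions needs time $n^{\Omega(\gamma^{-1/2}/\Lambda^8)}$, even when there is only one negative prototype.*

*(b) Every learner for nearly $(n,\gamma)$-separable distributions needs time $n^{\Omega(\gamma^{-2/3}/\Lambda^8)}$.*

*Proof.* Let $\nu=1/2$ in (a) and $\nu=2/3$ in (b). In Proposition 5 take

$$w=\lfloor\gamma^{-\nu}\Lambda^{-3}\rfloor,\qquad k=\lfloor\Lambda^{-4}\log_2n\rfloor.$$

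Since $\gamma$ is small, $\Lambda$ is large, and

$$\log_2n\le\gamma^{-\nu}\Lambda^{-8}\log_2n\le\lambda\le2^\Lambda.$$

Hence $L\le4\Lambda$ and $r\log_2(w+1)\le64k\Lambda^3\le\log_2n$. So the classifiers of Section 3 have at most $n$ prototypes.

Suppose that $v=At+e$. In (a), Proposition 1 gives width at least $1/(128L^2w^2)\ge2\gamma$.

In (b), choose

$$\tau^2=w\big(1+k^{-1}\ln(8L^2n)\big)=O(w\Lambda^4).$$

The right side of (8) is then at most $1/(2n)+q^{-\lambda/2}\le1/n$. Off this event, Proposition 2 with radius $\tau+1$ gives width

$$\Omega(\Lambda^{-4}w^{-3/2})=\Omega(\gamma\Lambda^{1/2}),$$

which is at least $2\gamma$. In both parts, the spare factor of two absorbs the rounding of coordinates to $O(\log\lambda)$ bits.

Given $(A,v)$ and a learner with time bound $T$, run the learner on the images of the examples of Proposition 5. Test its hypothesis on a large constant number of fresh examples. Accept if the time bound is respected and the test error is at most $0.4$.

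When $v=At+e$, we accept with probability at least $0.6$. When $(A,v)$ is uniform, we accept with probability at most $0.1$. This is a distinguisher with running time $T\lambda^{O(1)}$, so $T\ge2^{\Omega(\lambda)}$. ∎

Taking $\gamma=(\log\log n)^{-18}$ shows that, under this assumption, no learner for separable distributions in dimension $D$ runs in time $2^{\mathrm{poly}(1/\gamma)}(nD)^{O(1)}$.

**Theorem 3.** *In a distance space of negative type, let $P$ be $(n,\gamma)$-separable by a classifier with at most $n_-$ negative prototypes and spread at most $\rho\le1$. Given these parameters, error $\epsilon$ can be achieved with probability at least $2/3$ using*

$$n^{O(\min\{\sqrt{\rho+\gamma}/\gamma,\ n_-/\sqrt\gamma\})}\,\epsilon^{-O(1)}$$

*examples, arithmetic operations and distance evaluations. A bound of the same form holds for the number of statistical queries and their inverse tolerance.*

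*Proof.* Propositions 6 and 7 give a mistake bound $B=2^{O(K)}$. Run the perceptron until its hypothesis is correct on $\lceil\epsilon^{-1}\ln(3B+3)\rceil$ consecutive examples. It uses at most $B+1$ hypotheses. One of error greater than $\epsilon$ passes with probability at most $1/(3B+3)$, which gives the first claim.

For the second we use a standard fact. Suppose that the labels are separated with margin $B^{-1/2}$ under a known map into the unit ball of a Hilbert space. Then random projection [4], followed by the averaged perceptron [6], achieves error $\epsilon$ with a number of queries and an inverse tolerance polynomial in $B/\epsilon$. ∎

Theorems 1(a) and 3 determine the statistical-query exponent, up to a factor $\log(1/\gamma)$, when $n_-=O(1)$ or $\rho=O(\gamma)$.

**Remark 1.** The lower bounds also hold on the Hamming cube. Map the sphere to a cube by $O(D/\gamma^2)$ random hyperplanes through the origin. By uniform convergence, with high probability all normalized Hamming distances are within $\gamma/20$ of $(2/\pi)\arcsin d$. This function has slope at least $2/\pi$, so width $\gamma$ becomes width at least $\gamma/2$.

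### 5.1. Comparison with other results

The examples and prototypes in Theorem 1(a) form a finite distance space whose size $N$ satisfies $\log N=O(\gamma^{-1}\log n)$. This is the setting of [3]. There are at most $(2N)^n$ classifiers, so $O(\gamma^{-1}n\log n)$ examples suffice for constant error. For fixed small $\gamma$, the sample size is nearly linear in $n$, while the statistical-query cost is a large power of $n$.

With one negative prototype, the negative region is an intersection of half-spaces. Klivans and Servedio [16] learn intersections of $n$ half-spaces with margin $\gamma$ in time polynomial in the dimension and in

$$\Big(\frac{\log n}{\gamma}\Big)^{\gamma^{-1/2}\log n}.$$

Goel and Klivans [11] obtain polynomial time for constant margin by a kernel method. Section 4.3 adapts the Chebyshev and kernel methods of these papers, and its case $n_-=1$ is essentially theirs.

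The model of [16] requires every example to be far from every defining hyperplane. This holds in Theorem 1(a). Distinct vectors of block sums are far apart there, so every positive score is either $0$ or at most $-2g$. The exponent $\gamma^{-1/2}\log n$ of [16] is therefore optimal for statistical queries, up to factors logarithmic in $1/\gamma$ and $\log n$.

Patel and Vempala [21] give a dimension-dependent algorithm for polyhedra whose main factor is $\exp\big(O(\sqrt{D\log n\log(1/\gamma)})\big)$. In our instances, $D=\Theta(rw^2)$ and

$$\log Q=\Theta\Big(\sqrt{D\log n/\log(1/\gamma)}\Big).$$

So a statistical-query algorithm cannot dispense with the factor $\sqrt{\log n}$ in that exponent.

The closest earlier lower bounds are those of Klivans and Sherstov [17, 18] and Tiegel [26]. They are superpolynomial or exponential in a power of $1/\gamma$. They do not constrain the degree in $n$ when $\gamma$ is fixed.

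For a single half-space, [25] gives an agnostic algorithm whose cost is exponential in $1/\gamma$. Diakonikolas, Kane and Manurangsi [10] conditionally exclude time $F(\gamma)\,\mathrm{poly}(D/\epsilon)$ for learners that must output a half-space. Corollary 1 allows arbitrary hypotheses, in the statistical-query model.

Several ingredients come from elsewhere. Lifting a quadratic function to a linear score is used in [18, 26], and the correlation method of Section 4.1 goes back to [7]. The passage from encryption to hardness of learning is from [15]. The polynomial identity in Section 4.2 is that of the Merlin–Arthur protocol of Aaronson and Wigderson [1]. Such protocols were turned into distance gaps for nearest-neighbor search by Rubinstein [23], and with a quadratic relation between gap and block length by Abboud and Ron-Zewi [2].

## 6. Conclusions

A fixed width makes separable nearest-prototype classification learnable in polynomial time on every distance space of negative type. For statistical-query algorithms, the degree of that polynomial cannot be independent of the width. It is $\gamma^{-1/2}$, up to a logarithm, when one class has boundedly many prototypes or the spread is $O(\gamma)$. If LWE is exponentially hard, the lower bound extends to all algorithms, with the losses and in the range stated in Theorem 2.

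Two questions remain. For unrestricted separable classifiers, the degree lies between about $\gamma^{-1/2}$ and $\gamma^{-1}$. When a small margin error is allowed, it is at least about $\gamma^{-2/3}$, and we have no matching algorithm.
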